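# The price of resetting the nominal state in output-feedback stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the output-feedback stochastic Model Predictive Control (MPC) scheme of Farina, Giulioni, Magni and Scattolini, the controller decides at each step whether to reset its nominal state to the current estimate. We determine how much risk these resets can add. We assume a constant feedback gain, a steady-state Kalman predictor, and independent noises known only through their first two moments. Over all such noise laws and all reset rules, the worst-case probability that a constrained variable exceeds its nominal value by $\Delta$ is asymptotic to $\Gamma/\Delta^2$ for large $\Delta$, where $\Gamma$ is obtained from small semidefinite programs. Without resets, the role of $\Gamma$ is played by the stationary variance $\sigma^2$. We prove that the supremum of $\Gamma/\sigma^2$ over plants of order $n$ lies between $n+1$ and $(3+o(1))n$, and we give a margin that enforces the chance constraints in closed loop. The loss also affects the original constant-gain algorithm: for each $n\ge2$ there is an example, with i.i.d. symmetric unimodal noises, in which Cantelli tightening at level $p$ yields a violation probability of at least $1-(1-p)^{n/7}$.

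## 1 Introduction

When the noise is unbounded, a stochastic MPC problem initialized at the current state may be infeasible. The remedy proposed in [2], and extended to output feedback in [1], lets the controller choose between two initializations: a reset of the nominal state to the latest estimate, or the prediction made one step earlier. If the noise distribution is unknown, each constraint is tightened by $f(p)=\sqrt{(1-p)/p}$ predicted standard deviations, according to the Cantelli inequality. The choice of initialization depends on the data, however, so the closed-loop error need not have the predicted distribution.

For state feedback, this difficulty has been studied in detail. Hewing and Zeilinger [3] observed in simulation that a half-space constraint can be violated more often than prescribed. They also proved that, for central convex unimodal noise, resets cannot increase the probability that the error leaves a symmetric convex set. Köhler and Zeilinger [4] extended this comparison to interpolated initializations; see also [5]. Indirect feedback [6] avoids the issue by never resetting, and has been combined with a Kalman filter for Gaussian noise in [7]. The work closest to our setting is that of Mark and Liu [8], who adapt the argument of [3] to output feedback.

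The scheme of [1] combines resets, an observer and an unknown noise distribution, and this combination raises a question that seems not to have been considered. The innovations of a Kalman predictor are uncorrelated, but outside the Gaussian case they are generally dependent. A reset discards the innovations received so far, at a time selected by looking at them. *By what factor can this selection increase the risk?*

In this paper we show that, for constant gains, the steady-state Kalman predictor and independent noises, the worst-case factor has exact order $n$, the state dimension. We also identify its small-risk limit for each given plant, and use it to correct the tightening. Finally, we show that a factor of order $n$ is produced by the cost-based switching of [1] itself, even with unimodal noise.

The upper bound needs a maximal inequality for weighted sums of innovations. The Rademacher–Menshov inequality [12] gives a factor of order $\log^2t$ at time $t$. Time-uniform inequalities are available under summability conditions, see e.g. [10,11]. The standard argument applies Doob's inequality to each lag of the impulse response, and gives a factor of order $n^2$ here. Proposition 1 below reduces this to the optimal order $n$.

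Section 2 states the problem and Section 3 gives the main results. Section 4 describes the corrected tightening, Section 5 presents two examples, and Section 6 concludes. The longer proofs are collected in the Appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or of a sequence of vectors, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random variable, $\|Y\|_2=(\mathbb E Y^2)^{1/2}$. The $k$-th entry of $x$ is $x^{(k)}$.

## 2 Problem statement

### 2.1 System, noise and constraints

The plant has state $x_t\in\mathbb R^n$ and equations
$$x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad y_t=Cx_t+v_t ,$$
with noise covariances $W\succeq0$ and $V\succ0$. As in [1], $(A,C)$ is observable, and $(A,B)$ and $(A,FW^{1/2})$ are reachable. Constraints are treated one at a time, in the form
$$\mathbb P\{z_t\ge z^{max}\}\le p\quad\text{for all }t\ge0,\qquad z_t=b^Tx_t+c^Tu_t. \tag{1}$$
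The probability in (1) refers to the closed loop.

Let $P$ be the stabilizing solution of the Riccati equation of the Kalman predictor. Set $\Lambda=CPC^T+V$ and $L=APC^T\Lambda^{-1}$. The observer and its error are
$$\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t),\qquad e_t=x_t-\hat x_t .$$

**Assumption 1.** The estimate $\hat x_0$ is deterministic. The vectors $e_0,w_0,v_0,w_1,v_1,\dots$ are mutually independent and have zero mean. The covariances of $e_0$, $w_t$, $v_t$ are $P$, $W$, $V$.

A law satisfying Assumption 1 is called *admissible*. The noises need not be identically distributed in time.

Neither $e_t$ nor the normalized innovation $\nu_t=\Lambda^{-1/2}(y_t-C\hat x_t)$ depends on the inputs. The $\nu_t$ are uncorrelated and have covariance $I$. The error $e_t$ has covariance $P$ and is uncorrelated with $\nu_0,\dots,\nu_{t-1}$.

### 2.2 Regulator and reset rules

Fix $K$ such that $A_K=A-BK$ is Schur stable, and let
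$$u_t=\bar u_t-K(\hat x_t-\bar x_{t|t}),\qquad \bar x_{t+1|t}=A\bar x_{t|t}+B\bar u_t,$$
$$\bar x_{t|t}=\theta_t\bar x_{t|t-1}+(1-\theta_t)\hat x_t,\qquad \bar x_{0|0}=\hat x_0 .$$
A *reset rule* selects $\theta_t\in[0,1]$ as a function of past data. The values $0$ (reset) and $1$ (prediction) are the two strategies of [1]. Intermediate values give the interpolation of [4].

Put $h=b-K^Tc$, $\varepsilon_{t|j}=\hat x_t-\bar x_{t|j}$ and $\bar z_t=b^T\bar x_{t|t}+c^T\bar u_t$. Then
$$z_t-\bar z_t=b^Te_t+h^T\varepsilon_{t|t},\qquad \varepsilon_{t|t}=\theta_t\varepsilon_{t|t-1},\qquad \varepsilon_{t+1|t}=A_K\varepsilon_{t|t}+L\Lambda^{1/2}\nu_t. \tag{2}$$
Without resets, the variance of $z_t-\bar z_t$ increases to
$$\sigma^2=b^TPb+\sum_{s\ge1}|g_s|^2,\qquad g_s^T=h^TA_K^{s-1}L\Lambda^{1/2}.$$
We assume $\sigma>0$.

We also recall S-MPCc, the constant-gain algorithm of [1]. Let
$$\Phi=\begin{bmatrix}A-LC&0\\LC&A_K\end{bmatrix},\qquad \Psi=\begin{bmatrix}F&-L\\0&L\end{bmatrix}.$$
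The predicted covariance of $(e,\varepsilon)$ follows $\Sigma_{i+1}=\Phi\Sigma_i\Phi^T+\Psi\,\mathrm{diag}(W,V)\Psi^T$. At time $t$ the algorithm minimizes
$$\sum_{i=t}^{t+N-1}\big(\bar x_i^TQ\bar x_i+\bar u_i^TR\bar u_i+\mathrm{tr}(Q_T\Sigma_i)\big)+\bar x_{t+N}^TS\bar x_{t+N}+\mathrm{tr}(S_T\Sigma_{t+N}).$$
The decision variables are the nominal inputs and the initial pair, which is either $(\hat x_t,\mathrm{diag}(P,0))$ or $(\bar x_{t|t-1},\Sigma_{t|t-1})$. The positive definite weights $Q_T=\mathrm{diag}(Q_L,Q+K^TRK)$ and $S_T=\mathrm{diag}(S_L,S)$ satisfy
$$Q_T-S_T+\Phi^TS_T\Phi\preceq0. \tag{3}$$

For $t\le i<t+N$, the value $\bar z_i$ must lie at least $f$ predicted standard deviations below $z^{max}$. The state $\bar x_{t+N}$ must belong to an $A_K$-invariant set on which $h^T\bar x\le z^{max}-f\sigma$. In our setting every $\Sigma_i$ is dominated by the stationary covariance. Hence the terminal covariance constraint of [1] holds automatically, and no margin exceeds $f\sigma$.

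### 2.3 Reformulation of the worst-case risk

The quantity of interest is
$$\Pi(\Delta)=\sup\ \mathbb P\{z_t-\bar z_t\ge\Delta\},$$
where the supremum is over times $t$, admissible laws and reset rules. If the last reset took place $a$ steps before $t$, the deviation $z_t-\bar z_t$ equals
$$D_{t,a}=b^Te_t+\sum_{s=1}^{a}g_s^T\nu_{t-s},\qquad 0\le a\le t .$$
Write $Z_t=\max_{0\le a\le t}D_{t,a}$. The next lemma is an instance of Lindley's recursion [13].

**Lemma 1.** *Under any reset rule, $z_t-\bar z_t$ is a convex combination of $D_{t,0},\dots,D_{t,t}$. For each fixed $t$, some rule with values in $\{0,1\}$ gives $z_t-\bar z_t=Z_t$.*

*Proof.* Let $m_j=h^TA_K^{t-j}\varepsilon_{j|j}$. By (2), $m_0=0$ and $m_{j+1}=\theta_{j+1}(m_j+g_{t-j}^T\nu_j)$. The first claim follows by induction. For the second, reset exactly when the bracket is negative, so that $m_{j+1}=\max\{0,m_j+g_{t-j}^T\nu_j\}$. $\square$

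Thus $\Pi(\Delta)$ is the supremum of $\mathbb P\{Z_t\ge\Delta\}$ over times and admissible laws.

If the terms of $D_{t,a}$ are independent, as for Gaussian noise or exact state measurements, Marshall's one-sided Kolmogorov inequality [9] gives $\mathbb P\{Z_t\ge f(p)\sigma\}\le p$. In those cases the stationary Cantelli margin withstands every reset rule. The effect studied below is therefore due to the dependence of the innovations.

## 3 Closed-loop risk: bounds and their sharpness

### 3.1 A bound depending only on the state dimension

Define
$$\kappa_n=1+\min_{k\in\{1,2,\dots\}}\frac{k+\sqrt{3n+1+n2^{-k}}}{1-2^{-k/2}} .$$
The choice $k=3$ gives $\kappa_n\le9\sqrt n$. The choice $k=\lceil\log_2n\rceil$ shows that $\kappa_n=\sqrt{3n}+O(\log n)$.

**Proposition 1.** *Let $\zeta_{j+1}=\mathcal A\zeta_j+\mathcal B\xi_j$, $\nu_j=\mathcal C\zeta_j+\mathcal D\xi_j$ be a Schur stable system of order $n$, with any number of inputs and outputs and with $H_\infty$ norm at most $1$. Let $\zeta_0,\xi_0,\xi_1,\dots$ be independent with zero mean. Suppose that $\mathrm{Cov}\,\xi_j\preceq I$ and that $\mathrm{Cov}\,\zeta_0$ is dominated by the reachability Gramian. Then, for all $T$ and all deterministic vectors $d_0,\dots,d_{T-1}$,*
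$$\Big\|\max_{0\le\tau\le T}\Big|\sum_{j<\tau}d_j^T\nu_j\Big|\Big\|_2\le(\kappa_n-1)\,|d| .$$

**Theorem 1.** *Under Assumption 1, $\|\max_a|D_{t,a}|\|_2\le\kappa_n\sigma$ for all $t$. Consequently, for every reset rule, every $t$ and every $f>0$,*
$$\mathbb P\{|z_t-\bar z_t|\ge f\sigma\}\le\kappa_n^2/f^2 .$$

The constant does not depend on time, on the pole locations, or on the numbers of sensors and noise channels.

### 3.2 The exact constant for a given plant

Write $e_0$, $w_i$, $v_i$ as $P^{1/2}$, $W^{1/2}$, $V^{1/2}$ times independent zero-mean vectors with covariance at most $I$. We call these vectors *sources* and denote them by $\xi_\iota$. Then
$$D_{t,a}=\sum_\iota r_{t,a,\iota}^T\,\xi_\iota ,$$
where the sum has $2t+1$ terms and the coefficients are deterministic. Define
$$\gamma_{t,\iota}=\min\{\mathrm{tr}\,M:\ M\succeq r_{t,a,\iota}r_{t,a,\iota}^T,\ 0\le a\le t\},\qquad \Gamma_t=\sum_\iota\gamma_{t,\iota},\qquad \Gamma=\sup_t\Gamma_t. \tag{4}$$
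Programs of this type underlie the generalized Chebyshev bounds, see [14].

**Theorem 2.** *In the setting of Section 2, the following hold.*

*(i) For every $p\in(0,1)$, $\ \Pi\big(\kappa_n\sigma+f(p)\sqrt\Gamma\big)\le p$.*

*(ii) $\lim_{\Delta\to\infty}\Delta^2\,\Pi(\Delta)=\Gamma$.*

*(iii) Always $\sigma^2\le\Gamma\le\kappa_n^2\sigma^2$. For every $n\ge1$, the supremum of $\Gamma/\sigma^2$ over plants of order $n$, gains $K$ and constraints is at least $n+1$.*

By (ii), the smallest margin that is safe for all admissible laws and all reset rules is asymptotic to $f(p)\sqrt\Gamma$ as $p\to0$. The stationary Cantelli margin $f(p)\sigma$ has worst-case risk asymptotic to $(\Gamma/\sigma^2)\,p$.

### 3.3 Behaviour of the S-MPCc algorithm

The lower bounds in Theorem 2 allow an adversarial reset rule and time-varying noise laws. Neither is needed to obtain a factor of order $n$.

Recall that a law is *central convex unimodal* if it lies in the closed convex hull of the uniform laws on symmetric compact convex bodies. This is the hypothesis used in [3,4,8].

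**Theorem 3.** *Let $n\ge2$ and $f>0$. There exist*

- *a single-input single-output plant of order $n$, with one state constraint and no input constraint,*
- *an S-MPCc design with tightening factor $f$, feasible at $t=0$,*
- *an admissible law with i.i.d., bounded, central convex unimodal noises, and a time $T$,*

*such that, in closed loop,*
$$\mathbb P\{z_T\ge z^{max}\}\ge1-\exp\Big(-\frac{n}{7f^2}\Big). \tag{5}$$
*The bound remains true if all margins are frozen at $f\sigma$. In that case it also holds for the rule that resets whenever the resulting problem is feasible.*

We note two consequences.

- For $f=f(p)$, the right side of (5) exceeds $1-(1-p)^{n/7}$. It is larger than $p$ for $n\ge7$ and tends to $1$ as $n\to\infty$. Hence the constraint guarantee of [1, Corollary 2] does not hold for the closed-loop probability, and no factor $f$ depending on $p$ alone can restore it.
- In the example, the error without resets leaves the slab $\{|z-\bar z|<f\sigma\}$ with probability at most $1/f^2$. So the comparison of [3], on which the proof in [8] relies, does not extend to output feedback for general symmetric convex sets. We make no claim about the particular Chebyshev ellipsoids of [8], whose radius already grows with the dimension.

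## 4 Implementation issues

The constant $\Gamma$ is computed off-line. Let $\Theta=\mathrm{diag}(I,0)$, which represents a reset. The row that multiplies $(w_{t-s},v_{t-s})$ in $D_{t,a}$ is
$$[b^T\ h^T]\,\Phi^a\Theta\,\Phi^{s-1-a}\Psi\quad(a<s),\qquad [b^T\ h^T]\,\Phi^{s-1}\Psi\quad(a\ge s).$$
The row that multiplies $e_0$ is the first block of $[b^T\ h^T]\Phi^a\Theta\Phi^{t-a}$.

The programs (4) for the noises therefore depend only on $s$. Their values decay geometrically in $s$, and the value for $e_0$ decays geometrically in $t$. For a scalar source, $\gamma_{t,\iota}$ is simply $\max_a r_{t,a,\iota}^2$.

**Corollary 1.** *Let Assumption 1 hold. In S-MPCc, tighten each constraint by its constant margin $\Delta=\kappa_n\sigma+f(p)\sqrt\Gamma$, both along the horizon and in the terminal set. If the problem is feasible at $t=0$, then it is recursively feasible. Moreover, (1) holds in closed loop, whichever feasible initialization is selected at each step.*

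*Proof.* With $\theta_t=1$, the shifted input sequence followed by the terminal law $\bar u=-K\bar x$ is feasible. Hence $\bar z_t\le z^{max}-\Delta$ for all $t$, and Theorem 2(i) applies. $\square$

The on-line computation is that of S-MPCc. The offset $\kappa_n\sigma$ is conservative for moderate $p$. The proof shows that any upper bound on $\mathbb EZ_t$, uniform in $t$ and in the law, can replace it.

## 5 Examples

### 5.1 A scalar plant

Let $A=\lambda\in(0,1)$, $B=C=F=1$, $K=0$ and $z_t=x_t$. The observer pole is $\beta=\lambda-L\in(0,\lambda)$. Since $e_{t+1}=\lambda e_t+w_t-L\Lambda^{1/2}\nu_t$,
$$D_{t,a}=\lambda^ae_{t-a}+\sum_{s=1}^a\lambda^{s-1}w_{t-s}. \tag{6}$$
A reset thus carries forward the estimation error present at the moment of the reset.

The largest absolute coefficients of $w_{t-s}$, $v_{t-s}$ and $e_0$ in (6) are $\lambda^{s-1}$, $L\lambda^{s-1}$ and $\lambda^t$. Using $W+L^2V=(1-\beta^2)P$ and $W=(1-\lambda\beta)P$, we obtain
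$$\Gamma=\frac{W+L^2V}{1-\lambda^2},\qquad \frac{\Gamma}{\sigma^2}=\frac{1-\beta^2}{1-\lambda\beta}.$$
For $\lambda=0.99$ and $\beta=0.9$ the ratio is about $1.74$.

### 5.2 A plant with $n$ time scales

Let $\delta$ be small, with $1/\delta$ an integer. For $k=1,\dots,n$ put $\lambda_k=1-\delta^{2k}$ and $\beta_k=1-\delta^{2k-1}$. Define $L_k$, $W_k$ and $V$ by the partial fraction expansions
$$\varphi(z)=\prod_{k=1}^n\frac{z-\beta_k}{z-\lambda_k}=1+\sum_k\frac{L_k}{z-\lambda_k},\qquad 
\varphi(z)\varphi(1/z)=V+\sum_k\frac{W_k}{(z-\lambda_k)(1/z-\lambda_k)}. \tag{7}$$
The second expansion is taken in the variable $z+1/z$. The plant is
$$A=\mathrm{diag}(\lambda_k),\quad C=[1\ \cdots\ 1],\quad F=I,\quad W=\mathrm{diag}(W_k),\quad K=0,\quad z_t=x_t^{(n)},$$
and $B$ is any vector with nonzero entries. The output is a noisy sum of $n$ drifts with nearly equal variances and well separated time constants.

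A pulse in the sensor noise, or in any of the $n-1$ faster drifts, is attributed for a while to the slowest state $x^{(n)}$. The observer later corrects this mistake, but a reset made in the meantime preserves it, as in (6). Each of these $n$ channels can contribute as much risk as the noise that actually drives $x^{(n)}$. Appendix C makes this precise, and proves the last claim of Theorem 2 and Theorem 3.

## 6 Conclusions

For constant gains, the steady-state Kalman predictor and independent noises with known covariances, resets multiply the worst-case small risk by $\Gamma/\sigma^2$. This ratio is at most of order $n$, and that order is attained. Tightening with $\Gamma$ in place of the variance, plus an offset independent of $p$, restores the closed-loop guarantee.

The extremal examples use rare large pulses and long time scales. Long times are unavoidable, since the Rademacher–Menshov inequality limits the factor to $O(\log^2t)$ at time $t$. We have not determined the leading constant, which lies between $1$ and $3$. Our results also do not cover the versions of [1] in which the gains are optimized on-line.

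## Appendix A. Proofs of Proposition 1 and Theorem 1

We use the Efron–Stein inequality in the following form [16, Theorem 3.1]. If $Y$ is a square integrable function of independent variables, and $Y^{\iota}$ is square integrable and does not depend on the $\iota$-th variable, then
$$\mathrm{Var}\,Y\le\sum_\iota\mathbb E(Y-Y^{\iota})^2. \tag{A.1}$$

### A.1 Bounds on the impulse response

Let $G_0=\mathcal D$, $G_k=\mathcal C\mathcal A^{k-1}\mathcal B$ and $\alpha_k=\|G_k\|$. The Hankel matrix $[G_{i+j-1}]_{i,j\ge1}$ has rank at most $n$ and norm at most $1$. Its nuclear norm and its squared Frobenius norm are therefore at most $n$.

The nuclear norm dominates the sum of the norms of the blocks $(i,i)$, and also that of the blocks $(i,i+1)$, as in [15]. Hence
$$\sum_{k\ge1}\alpha_k\le2n,\qquad \sum_{k\ge1}k\alpha_k^2\le\sum_{k\ge1}k\|G_k\|_F^2\le n. \tag{A.2}$$

The covariance of $\zeta_0$ is dominated by the one that unit white noise on negative times would produce. Together with the $H_\infty$ bound, this gives
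$$\Big\|\sum_jd_j^T\nu_j\Big\|_2\le|d|,\qquad \sum_{j\ge0}\mathbb E|\mathcal C\mathcal A^j\zeta_0|^2\le\sum_{j,k\ge0}\|G_{j+k+1}\|_F^2\le n. \tag{A.3}$$

### A.2 The contribution of the individual inputs

Extend $d$ by zero. For $i,k,l\ge0$ put
$$y_k(i)=d_{i+k}^TG_k\xi_i,\qquad s_l(i)=\sum_{k\le l}y_k(i).$$
Thus $s_l(i)$ is the contribution of $\xi_i$ to $\sum_{j\le i+l}d_j^T\nu_j$. For large $l$ it has a constant value $s_\infty(i)$.

**Lemma 2.** $\ \sum_{i\ge0}\mathbb E\max_l s_l(i)^2\le(3n+1)|d|^2$.

*Proof.* Take $|d|=1$, and write $[\![y]\!]^2=\sum_{i\ge0}\mathbb E\,y(i)^2$. For bounded real coefficients $c_k$, Parseval's identity gives
$$\Big[\!\!\Big[\sum_kc_ky_k\Big]\!\!\Big]\le\sup_{|z|=1}\Big\|\sum_kc_kG_kz^{-k}\Big\| .$$
In particular, $[\![y_k]\!]\le\alpha_k$, $[\![s_0]\!]\le1$ and $[\![s_\infty]\!]\le1$. Fejér means do not increase the supremum norm [12], so also $[\![\sum_{k<l}(1-k/l)y_k]\!]\le1$.

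For $l\ge1$ we have
$$\tfrac12(s_l+s_{l-1})=\sum_{k<l}\Big(1-\frac kl\Big)y_k+\sum_{k<l}\frac kl\,y_k+\tfrac12y_l ,$$
and therefore
$$[\![\tfrac12(s_l+s_{l-1})]\!]\le1+\sum_{1\le k<l}\frac kl\,\alpha_k+\frac{\alpha_l}2. \tag{A.4}$$

Telescoping $s_l^2$ from both ends and averaging gives the pointwise bound
$$\max_ls_l^2\le\tfrac12(s_0^2+s_\infty^2)+\sum_{l\ge1}|y_l|\cdot\tfrac12|s_l+s_{l-1}| .$$
By the Cauchy–Schwarz inequality and (A.4), the sum in the lemma is at most
$$1+\sum_{l\ge1}\alpha_l+\Big(\sum_{1\le k<l}\frac kl\,\alpha_k\alpha_l+\frac12\sum_{l\ge1}\alpha_l^2\Big).$$
Now use $\frac kl\alpha_k\alpha_l\le\frac12\alpha_l^2+\frac12\frac{k^2}{l^2}\alpha_k^2$ and $\sum_{l>k}l^{-2}\le1/k$. The term in parentheses is then at most $\sum_kk\alpha_k^2$, and (A.2) completes the proof. $\square$

### A.3 Proof of Proposition 1

We split time into intervals of equal weight, as in classical proofs of maximal inequalities [17]. The fluctuations on all the intervals are then controlled together through (A.1).

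Fix $T$ and let $S_\tau(d)=\sum_{j<\tau}d_j^T\nu_j$. Let $\kappa^*$ be the supremum of $\|\max_{\tau\le T}|S_\tau(d)|\|_2$ over $|d|=1$. It is finite.

Take $|d|=1$, an integer $k\ge1$, and $M=2^k$. Define
$$\tau_q=\min\Big\{\tau\ge0:\sum_{j<\tau}|d_j|^2\ge q/M\Big\}\quad(0\le q<M),\qquad \tau_M=T+1 .$$
Let $d^q$ be the restriction of $d$ to the possibly empty set $J_q=\{\tau_q,\dots,\tau_{q+1}-2\}$. The sets $J_q$ are disjoint, and $|d^q|^2\le1/M$.

For $\tau_q\le\tau<\tau_{q+1}$ we have $S_\tau(d)=S_{\tau_q}(d)+S_\tau(d^q)$. With $Y_q=\max_\tau|S_\tau(d^q)|$, it follows that
$$\max_\tau|S_\tau(d)|\le\max_{q<M}|S_{\tau_q}(d)|+\max_q\mathbb EY_q+\Big(\sum_q(Y_q-\mathbb EY_q)^2\Big)^{1/2}. \tag{A.5}$$

*First term.* By the binary expansion of $q$, the sum $S_{\tau_q}$ consists of at most one block $S_{\tau_{(i+1)2^l}}-S_{\tau_{i2^l}}$ for each level $l=0,\dots,k-1$. The blocks of one level involve disjoint times, so by (A.3) their second moments add up to at most $1$. The first term thus has $L^2$ norm at most $k$.

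*Second term.* By the definition of $\kappa^*$, $\mathbb EY_q\le\kappa^*M^{-1/2}$.

*Third term.* Setting $\xi_i$ to zero changes $Y_q$ by at most $\max_l|s_l(i)|$, computed for $d^q$. Setting $\zeta_0$ to zero changes it by at most $|d^q|(\sum_{j\in J_q}|\mathcal C\mathcal A^j\zeta_0|^2)^{1/2}$. By (A.1), Lemma 2 and (A.3),
$$\sum_q\mathrm{Var}\,Y_q\le(3n+1)\sum_q|d^q|^2+\frac1M\sum_{j\ge0}\mathbb E|\mathcal C\mathcal A^j\zeta_0|^2\le3n+1+\frac nM .$$

Taking $L^2$ norms in (A.5), and then the supremum over $d$, gives
$$\kappa^*\le k+2^{-k/2}\kappa^*+\sqrt{3n+1+n2^{-k}}.$$
Since $k$ is arbitrary, $\kappa^*\le\kappa_n-1$. $\square$

### A.4 Proof of Theorem 1

The innovations are the output of a system with state $e_t$ and matrices
$$\mathcal A=A-LC,\quad \mathcal B=[FW^{1/2}\ \ {-L}V^{1/2}],\quad \mathcal C=\Lambda^{-1/2}C,\quad \mathcal D=\Lambda^{-1/2}[0\ \ V^{1/2}].$$
Its reachability Gramian is $P$. Its $H_\infty$ norm is $1$, because $\nu_t$ is white with covariance $I$.

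We have $D_{t,a}=D_{t,t}-\sum_{j<t-a}g_{t-j}^T\nu_j$ and $\|D_{t,t}\|_2\le\sigma$. Proposition 1 with $d_j=g_{t-j}$ gives the first claim. The second follows from Lemma 1 and Markov's inequality. $\square$

## Appendix B. Proof of Theorem 2, except the bound $n+1$

### B.1 Extremal laws

We first show that, for each fixed $t$,
$$\liminf_{\Delta\to\infty}\Delta^2\,\Pi(\Delta)\ge\Gamma_t. \tag{B.1}$$

Consider one source and abbreviate $r_a=r_{t,a,\iota}$. The program (4) is strictly feasible. By semidefinite duality there are matrices $Y_a\succeq0$ with $\sum_aY_a=I$ such that the numbers $\pi_a=r_a^TY_ar_a$ add up to $\gamma_{t,\iota}$.

Fix $\eta\in(0,1)$ and let $\Delta'=(1+\eta)\Delta$. For each $a$ with $\pi_a>0$, give the source an atom
$$\text{at }\ \Delta'\,Y_ar_a/\pi_a\quad\text{with probability }\ (1-\eta)\pi_a/\Delta'^2 .$$
At this atom, $r_a^T\xi_\iota=\Delta'$.

The atoms have total mass $q=O(\Delta^{-2})$ and first moment $m=O(\Delta^{-1})$. Their second moment is
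$$\Xi=(1-\eta)\sum_{a:\,\pi_a>0}\frac{Y_ar_ar_a^TY_a}{\pi_a}\preceq(1-\eta)I ,$$
by the Cauchy–Schwarz inequality. Assign the remaining mass to a Gaussian law with mean $-m/(1-q)$ and second moment $(I-\Xi)/(1-q)$. Such a law exists for large $\Delta$.

The source then has zero mean and covariance $I$. Doing this independently for all $2t+1$ sources, and taking later noises Gaussian, gives an admissible law.

Consider the event that source $\iota$ is drawn from its atom $a$ and all the other sources from their Gaussian components. These events are disjoint, and their total probability is $(1-\eta)\Gamma_t\Delta'^{-2}(1-o(1))$.

Conditionally on such an event, $D_{t,a}-\Delta'$ has a second moment that stays bounded as $\Delta\to\infty$. Hence $Z_t\ge\Delta$ with conditional probability tending to $1$. Lemma 1 and $\eta\to0$ give (B.1).

### B.2 Upper bound

By (B.1) and Theorem 1, $\Gamma\le\kappa_n^2\sigma^2$. Also $\Gamma_t\ge\sum_\iota|r_{t,t,\iota}|^2=\mathrm{Var}\,D_{t,t}$, which tends to $\sigma^2$. This proves the first sentence of (iii).

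Setting $\xi_\iota$ to zero changes $Z_t$ by at most $\max_a|r_{t,a,\iota}^T\xi_\iota|$. The square of this quantity is at most $\xi_\iota^TM\xi_\iota$ for any $M$ feasible in (4). By (A.1), $\mathrm{Var}\,Z_t\le\Gamma$.

Theorem 1 gives $\mathbb EZ_t\le\kappa_n\sigma$. The Cantelli inequality, applied to $Z_t$, now yields
$$\Pi(\Delta)\le\frac{\Gamma}{\Gamma+(\Delta-\kappa_n\sigma)^2}\qquad(\Delta>\kappa_n\sigma).$$
This proves (i). Together with (B.1), it proves (ii). $\square$

## Appendix C. Analysis of the plant of Section 5.2

In Sections C.1–C.3, $n$ and $f$ are fixed and $\delta\to0$. We put $T=\delta^{-2n}$ and $T_0=\delta^{1/2}T$, so that $\lambda_n=1-1/T$.

### C.1 The predictor and its pulse responses

Taking residues in (7) gives
$$L_k=\frac{\prod_j(\lambda_k-\beta_j)}{\prod_{j\ne k}(\lambda_k-\lambda_j)},\qquad W_k=(\lambda_k^{-1}-\lambda_k)\,L_k\,\varphi(\lambda_k^{-1}),\qquad V=\prod_k\frac{\beta_k}{\lambda_k}.$$
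Keeping the leading power of $\delta$ in each factor, we find
$$L_k\sim\delta^k,\qquad \varphi(\lambda_k^{-1})\sim\tfrac12\delta^{-k},\qquad W_k\sim\delta^{2k},\qquad V\to1. \tag{C.1}$$
Thus $W\succ0$ for small $\delta$. Since the $\lambda_k$ are distinct, the observability and reachability assumptions hold.

With $L=(L_1,\dots,L_n)^T$, the matrix $A-LC$ has eigenvalues $\beta_k$. The residual $y-C\hat x$ is
$$\frac1{\varphi(z)}\Big(v+\sum_k\frac{w^{(k)}}{z-\lambda_k}\Big).$$
By (7), in steady state it is white with unit variance.

Let $P$ be the stationary error covariance for this gain. The autocovariances $C(A-LC)^{j-1}[(A-LC)PC^T-LV]$ vanish for all $j\ge1$, so observability gives $(A-LC)PC^T=LV$. Hence $L$ is the Kalman gain, and $\Lambda=1$.

As in (6), the relation $e^{(n)}_{t+1}=\lambda_ne^{(n)}_t+w_t^{(n)}-L_n\nu_t$ gives
$$D_{t,a}=\lambda_n^ae^{(n)}_{t-a}+\sum_{s=1}^a\lambda_n^{s-1}w^{(n)}_{t-s},\qquad \sigma^2=\frac{W_n}{1-\lambda_n^2}\to\frac12. \tag{C.2}$$

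Write $v_t=\sqrt V\xi^0_t$ and $w^{(m)}_t=\sqrt{W_m}\,\xi^m_t$. Let $G^m_k$ be the impulse response from $\xi^m$ to $\nu$. For $0\le m<n$ and $l\ge1$, the coefficient of $\xi^m_i$ in $e^{(n)}_{i+l}$ is $-L_n\psi^m_l$, where
$$\psi^m_l=\sum_{k<l}\lambda_n^{l-1-k}G^m_k .$$

**Lemma 3.** *Let $0\le m<n$ and $l_m=\delta^{-2m}$. Then $\psi^m_{l_m}\to1$ and $\sup_{l\ge T_0}|\psi^m_l|\to0$.*

*Proof.* Let $\pi^0$ be the unit mass at $k=0$. For $j\ge1$, let $\pi^j$ be the geometric law $\pi^j_k=(1-\beta_j)\beta_j^{k-1}$, $k\ge1$. Computing residues as above,
$$\frac1{\varphi(z)}=1+\sum_j\rho_j\frac{1-\beta_j}{z-\beta_j},\qquad \rho_j\sim-\delta^{j-1}.$$
Thus $G^0=\sqrt V(\pi^0+\sum_j\rho_j\pi^j)$.

For $m\ge1$ the pole at $\lambda_m$ cancels, and
$$G^m=\sum_{j=1}^n\frac{\rho_j\sqrt{W_m}}{\beta_j-\lambda_m}\,\pi^j .$$
The $j$-th coefficient is asymptotic to $\delta^{m-j}$ if $j\le m$, and to $-\delta^{j-m-1}$ if $j>m$. In all cases,
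$$G^m=\pi^m-\pi^{m+1}+o(1)\quad\text{in }\ell^1 .$$

The weights $\lambda_n^{l-1-k}$ lie in $(0,1]$. For $l=l_m\le\delta^2T$ they tend to $1$ uniformly. The masses of $\pi^m$ and $\pi^{m+1}$ on $\{k<l_m\}$ tend to $1$ and $0$, respectively. This proves the first limit.

Both laws have mass $1-o(1)$ on $\{k<T_0\}$. For $l\ge T_0$, the weights on this set differ from $\lambda_n^{l-1}$ by at most $T_0/T$, which tends to $0$. This proves the second limit. $\square$

### C.2 The bound $n+1$ in Theorem 2(iii)

If $M\succeq rr^T$, each diagonal entry of $M$ is at least the square of the corresponding entry of $r$. We may therefore bound $\Gamma_t$ from below by choosing a separate value of $a$ for each scalar variable $\xi^m_{t-s}$.

For $m<n$ and $s\ge l_m$, choose $a=s-l_m$. By (C.2), the coefficient is $-\lambda_n^{s-l_m}L_n\psi^m_{l_m}$. For $m=n$, choose $a=s$, which gives $\lambda_n^{s-1}\sqrt{W_n}$.

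Summing the squares and letting $t\to\infty$,
$$\frac\Gamma{\sigma^2}\ge1+\frac{L_n^2}{W_n}\sum_{m=0}^{n-1}(\psi^m_{l_m})^2 .$$
By (C.1) and Lemma 3, the right side tends to $n+1$. $\square$

### C.3 Proof of Theorem 3: the noise

Let $\Delta=f\sigma$, $\alpha=\mathrm e\,\Delta/L_n$ and $q=3/\alpha^2$. By (C.1) and (C.2), $qT\to6/(\mathrm e^2f^2)$. Take the following variables independent.

- For $m<n$, $\xi^m_t$ is uniform on $[-\alpha,\alpha]$ with probability $q$, and zero otherwise. A nonzero value is called a *pulse*.
- $\xi^n_t$ is uniform on a symmetric interval with probability $\delta/T$, and zero otherwise. The interval is chosen to give unit variance.
- $e_0$ is uniform on a centred ellipsoid with probability $\delta$, and zero otherwise. The ellipsoid is chosen to give covariance $P$.

This law is admissible. The noises are i.i.d. and bounded. They are central convex unimodal, being mixtures of uniform laws on centred, possibly degenerate, boxes.

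Consider the times $0,\dots,T-1$. Let $\mathcal E$ be the event that $e_0$ and all $\xi^n_t$ vanish, that every pulse occurs before time $T-T_0$, and that any two pulses are at least $T_0$ apart. A union bound gives
$$\mathbb P(\mathcal E^c)\le2\delta+nqT_0+n^2q^2T(2T_0+1)\to0 .$$
The expected number of pulses, $nqT$, is bounded.

Fix $\eta>0$. Call a pulse $\xi^m_{T-s}$ *critical* if
$$\xi^m_{T-s}\le-(1+\eta)\,\mathrm e^{s/T}\Delta/L_n .$$
For given $m$ and $s$, this has probability $\frac q2\big(1-(1+\eta)\mathrm e^{s/T-1}\big)_+$. By independence, the probability that a critical pulse exists tends to $1-\exp(-n\mu_\eta)$, where
$$\mu_\eta=\frac{3}{\mathrm e^2f^2}\int_0^1\big(1-(1+\eta)\mathrm e^{u-1}\big)_+\,du .$$
Since $\mu_0=3/(\mathrm e^3f^2)>1/(7f^2)$, we can choose $\eta$ with $\mu_\eta>1/(7f^2)$.

Suppose that $\mathcal E$ holds and that $\xi^m_{T-s}$ is critical. Take $a=s-l_m$, which is at least $1$. The contributions to $e^{(n)}_{T-a}$ are as follows.

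- Later pulses occur after time $T-a$ and contribute nothing.
- Each earlier pulse acts at a lag of at least $T_0$. By Lemma 3 and $L_n\alpha=O(1)$, it contributes $o(1)$, uniformly.
- The critical pulse contributes at least $(1+\eta)\mathrm e^{s/T}\Delta\,(1-o(1))$.

Moreover, $\lambda_n^a\ge\lambda_n^s=\mathrm e^{-s/T}(1-o(1))$, and the number of pulses is bounded in probability. By (C.2), the existence of a critical pulse therefore implies $D_{T,a}\ge\Delta$, outside an event of vanishing probability.

Hence, for a sufficiently small $\delta$, which we now fix,
$$\mathbb P\Big\{\max_{1\le a\le T}D_{T,a}\ge f\sigma\Big\}>1-\exp\Big(-\frac n{7f^2}\Big). \tag{C.3}$$

### C.4 Proof of Theorem 3: the controller

Let $\chi,Y>0$ be parameters, and choose
$$B=(-\chi,1,\dots,1)^T,\qquad \hat x_0=(Y,0,\dots,0)^T,\qquad z^{max}=1+f\sigma,\qquad N=1 .$$
The input that reduces the large first state also pushes $x^{(n)}$ towards its bound.

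The terminal set is $\{\bar x:\bar x^{(n)}\le1\}$, which is invariant under $A$. Any initial nominal state with $\bar x^{(n)}\le1$ is feasible, and this includes $\hat x_0$.

Take $Q=Q_L=I$, $R=1$ and $S=\omega I$ with $\omega>1/(1-\lambda_n^2)$. The lower right block in (3) is then negative definite. Only the upper left block depends on $S_L$. So (3) holds when $S_L$ is a large multiple of a Lyapunov matrix for $A-LC$.

For $1\le t\le T$, whatever strategies were chosen earlier, $\varepsilon_{t|t-1}$ is one of the vectors
$$\sum_{s=1}^aA^{s-1}L\nu_{t-s},\qquad 1\le a\le t .$$
There are finitely many of these vectors, and they do not depend on $\chi$ or $Y$.

Let $\mathcal E_\chi$ be the event that, for each such vector $\varepsilon$ with $\varepsilon^{(n)}\ne0$, the number
$$\ell(\varepsilon)=(1+\omega\lambda_1^2)\,\varepsilon^{(1)}+\omega\lambda_1\lambda_n\chi\,\varepsilon^{(n)}$$
has the sign of $\varepsilon^{(n)}$. Then $\mathbb P(\mathcal E_\chi)\to1$ as $\chi\to\infty$.

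Fix $\chi$ and a realization in $\mathcal E_\chi$, and let $Y\to\infty$. We claim that, for $t\le T$, both candidate initial nominal states have first entry $\lambda_1^tY+O(1)$ and other entries $O(1)$.

The claim holds at $t=0$. If it holds at $t$, the unconstrained optimal input $-\omega B^TA\bar x/(1+\omega|B|^2)$ tends to $+\infty$. The terminal constraint is therefore active, and
$$\bar u=1-\lambda_n\bar x^{(n)}=O(1),\qquad \bar x^{(n)}_{t+1|t}=1. \tag{C.4}$$
This proves the claim at $t+1$.

The trace terms in the cost are bounded. By (C.4), the optimal cost from a feasible candidate $\bar x$ is
$$(\bar x^{(1)})^2+\omega\big(\lambda_1\bar x^{(1)}+\chi\lambda_n\bar x^{(n)}-\chi\big)^2+O(1).$$
When the reset is feasible, its cost minus the cost of the prediction is thus
$$2\lambda_1^tY\,\ell(\varepsilon_{t|t-1})+O(1).$$

For large $Y$ and $1\le t\le T$, this determines the choice.

- If $\varepsilon^{(n)}_{t|t-1}<0$, then $\hat x^{(n)}_t<1$. The reset is feasible and strictly cheaper.
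- If $\varepsilon^{(n)}_{t|t-1}>0$, the reset is infeasible or strictly more expensive.
- If $\varepsilon^{(n)}_{t|t-1}=0$, both strategies give $\varepsilon^{(n)}_{t|t}=0$.

In every case,
$$\varepsilon^{(n)}_{t|t}=\max\{0,\varepsilon^{(n)}_{t|t-1}\}. \tag{C.5}$$
The same argument applies with margins frozen at $f\sigma$. In that case the reset is feasible exactly when $\varepsilon^{(n)}_{t|t-1}\le0$, so resetting whenever feasible also gives (C.5).

Unrolling (C.5) and $\varepsilon^{(n)}_{t+1|t}=\lambda_n\varepsilon^{(n)}_{t|t}+L_n\nu_t$, and using (C.4), we obtain
$$x^{(n)}_T=1+e^{(n)}_T+\varepsilon^{(n)}_{T|T-1}=1+\max_{1\le a\le T}D_{T,a}.$$
On $\mathcal E_\chi$ this identity holds for all large $Y$. By Fatou's lemma,
$$\liminf_{Y\to\infty}\mathbb P\{x^{(n)}_T\ge z^{max}\}\ge\mathbb P\Big\{\max_{1\le a\le T}D_{T,a}\ge f\sigma\Big\}-\mathbb P(\mathcal E_\chi^c).$$
Since (C.3) is strict, choosing first $\chi$ and then $Y$ large gives (5). $\square$
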